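# Pose Synchronization under Adversarial Multiple Relative Poses on Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise matching often yields several relative poses for one pair of objects, and the wrong ones need not look random. This paper studies synchronization over SE(3) when the observation graph is random, with expected degrees at most $d$ and edge probabilities $O(d/n)$. An adversary who sees the graph chooses up to $k$ relative poses on every edge. For fixed $k$ and $d$ we give a polynomial-time algorithm with two outputs. The first is a set of poses that explains, at twice the noise tolerance, as many pairs as the best poses do, up to a loss of $O(\sqrt{kd}\,n)$ pairs. The second is a candidate set for each object, of size independent of $n$ and of the noise level. Up to the same loss, these sets contain every solution, after a rigid motion of each of its boundedly many pieces. An inlier rate of order $\sqrt{k/d}$ therefore suffices against adversarial outliers. This is the Kesten–Stigum rate for uniformly random outliers, below which we show that low-degree tests fail. The constants are large, and the contribution is theoretical.

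## 1. Introduction

Pose synchronization turns relative poses between pairs of objects into absolute poses. When overlaps are small or objects are partly symmetric, the correct relative pose is often not the one that a matcher ranks first. Sun and Huang [1] therefore keep several relative poses per pair. They diffuse and cluster these to obtain a few candidate poses per object, and then select among the candidates by inference in a Markov random field (MRF). Their analysis of the diffusion assumes independent uniform outliers. However, the symmetries that motivate multiple relative poses produce outliers that agree with one another.

In this paper, we ask how many arbitrary wrong poses this two-step design can withstand. Let the observation graph have degree $d$, let each edge carry $k$ relative poses, and let a fraction $p$ of the edges carry a correct one. For uniformly random outliers, the natural barrier to efficient computation is the Kesten–Stigum threshold $p^2d=k$. We prove that on sparse random graphs **adversarial outliers can be handled at the same rate, up to an absolute constant**. In particular, if every edge carries a correct pose, the number of wrong poses per edge may be proportional to the degree. The noise level affects neither the rate nor the number of candidates, and it enters the running time only through a logarithm.

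Our approach has two main ingredients. The first is an MRF solver whose error depends on the number of relative poses per pair, and not on the number of candidates per object. Its analysis uses an entropy inequality for random graphs. With a spectral bound in place of that inequality, the same argument would need $p^4d\gtrsim k^2$. The second is a coarse-to-fine procedure for candidate generation. At each scale, diffusion restores the objects that clustering has lost, and clustering resets the number of candidates. Neither the errors nor the candidate sets accumulate across scales.

We evaluate the guarantee against the model with random outliers. There, improving the order of our error would solve a testing problem on which all low-degree statistics fail.

## 2. Related Works

Earlier work falls into three groups. The first treats multiple relative poses algorithmically [1, 2, 3]. Cucuringu and Tyagi [4] analyze random mixtures of angular synchronization problems, and they propose *list synchronization*, with one correct offset among $k$ per edge, as a direction for study. These works give no guarantee for adversarial lists.

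The second group proves robustness with one measurement per pair. For uniform outliers on the complete graph, the eigenvector method works down to inlier rate $n^{-1/2}$ [5], and convex programs recover exactly above a constant rate [6]. The adversarial guarantees of [7, 8] give exact recovery, but they require corrupted cycles or corrupted neighbors to be a minority.

The third group studies Unique Games, a finite analogue of the case $k=1$. Nearly satisfiable instances on expanders are easy [9, 10]. The closest work is global correlation rounding [11, 12]. For Unique Games, Barak, Raghavendra and Steurer [11, Theorem 1.2] obtain additive error $\varepsilon$ when few normalized eigenvalues of the graph exceed a power of $\varepsilon$. They bound the mean squared correlation along edges by the second eigenvalue, which is of order $d^{-1/2}$ on random graphs. We use a bound of order $d^{-1}$. Their running time also grows exponentially with the alphabet, and discretizing SE(3) at accuracy $\delta$ takes order $\delta^{-6}$ labels. To our knowledge, no earlier polynomial-time guarantee for pose synchronization reaches the rate $\sqrt{k/d}$ against adversarial outliers, even for $k=1$.

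We borrow several ideas. The alternation of diffusion and clustering comes from [1, 2], and independent rounding after removing global correlation comes from [11, 12]. Proposition 2 is a variant of the edge–vertex entropy inequality for random graphs [13, 14]. Union bounds over compressed semidefinite solutions appear in [15], and norm-minimizing relaxations in [16]. Our clustering step follows the familiar sequential use of RANSAC. Section 4.2 is a standard low-degree calculation [17]; see [18] for dense synchronization models.

## 3. Approach

Section 3.1 states the problem and the main theorem. Sections 3.2 and 3.3 provide the tools, and Sections 3.4 and 3.5 describe the two steps. Longer proofs are in the appendices.

### 3.1. Problem Statement and Approach Overview

**Problem statement.** For poses $T=(R,t)$ and $T'=(R',t')$, let
$$\operatorname{dist}(T,T')=\|R-R'\|_F+\|t-t'\|.$$
This metric is invariant under left multiplication. If the translation of $M$ has length at most 1, then so does that of $M^{-1}$, and
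$$\operatorname{dist}(TM^{\pm1},T'M^{\pm1})\le2\operatorname{dist}(T,T').\tag{1}$$

The input is a graph $G=(V,E)$ on $n$ objects. Each edge $ij$, with $i<j$, has a list $L_{ij}\subset SE(3)$ of at most $k$ measurements. We choose the unit of length so that all measured translations have length at most 1.

An *assignment* is a family of poses $X=(X_i)$. It *explains* $M\in L_{ij}$ at tolerance $\sigma$ if $\operatorname{dist}(X_iM,X_j)\le\sigma$, or equivalently $\operatorname{dist}(M,X_i^{-1}X_j)\le\sigma$. It explains an edge if it explains one of its measurements. Let $\Phi_\sigma(X)$ be the number of explained edges.

**Definition 1.** Let $d\ge1$ be an integer and $\Lambda\ge1$. A *$(d,\Lambda)$-random graph* contains each pair $ij$ independently with probability $\pi_{ij}$, where $\sum_j\pi_{ij}\le d$ for every $i$ and $\pi_{ij}\le\Lambda d/n$.

This includes the Erdős–Rényi graph $G(n,d/n)$. It also includes random subsamples of geometric graphs whose neighborhoods hold a constant fraction of the objects. The algorithm is not given the $\pi_{ij}$. Arithmetic on poses has unit cost.

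**Theorem 1.** *There is an absolute constant $C$ such that, for all $k,d,\Lambda$, there are a number $K=K(k,d,\Lambda)$ and a deterministic algorithm with the following property. With probability $1-O_{k,d,\Lambda}(1/n)$, a $(d,\Lambda)$-random graph is such that, for all lists and all $\delta\in(0,1]$, the algorithm runs in time $O_{k,d,\Lambda}(n^{O(1)}\log(2/\delta))$. It returns sets $\mathcal T_i$ of at most $K$ poses and an assignment $\widehat X$. For every assignment $X$:*

*(a) There are disjoint sets $P_1,\dots,P_h\subset V$, with $h\le3\Lambda^2d^2$, and rigid motions $\Theta_1,\dots,\Theta_h$, such that $\mathcal T_i$ contains a pose within $\delta$ of $\Theta_sX_i$ for each $i\in P_s$. All but $C\sqrt{kd}\,n$ of the edges that $X$ explains at tolerance $\delta$ lie inside one of these sets.*

*(b) $\Phi_{2\delta}(\widehat X)\ge\Phi_\delta(X)-C\sqrt{kd}\,n$.*

On $G(n,d/n)$ the loss is an $O(\sqrt{k/d})$ fraction of the edges. Several candidates are needed because an adversary can plant $k$ unrelated solutions. Several rigid motions are needed because the inliers may form disconnected groups. Section 4.1 shows that one motion suffices when the inliers are well spread.

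**Approach overview.** Step I builds the candidate sets while halving the tolerance in each round. Step II selects one candidate per object. Both call the same MRF solver. We use the constants
$$\rho=\frac1{3\Lambda^2d^2},\qquad\eta=\frac{\rho}{50d},\qquad\ell=\Big\lceil\frac{2d}{\eta\rho}\Big\rceil.$$

### 3.2. Properties of the Observation Graph

While some vertex has degree above $2d$, delete one of its edges. Call the result $G_0=(V,E_0)$. The algorithm works on $G_0$.

**Proposition 1.** *With probability $1-O_{d,\Lambda}(1/n)$, at most $n$ edges are deleted, and every nonempty set $U$ that spans at least $2|U|$ edges of $G$ has $|U|\ge\rho n$.*

The next statement is a matrix analogue of the sparsity of small sets. Its leading term does not involve $d$.

**Proposition 2.** *For all $q\ge1$ and $\varepsilon>0$ there is $\zeta=\zeta(q,\varepsilon,d,\Lambda)>0$ such that the following holds with probability at least $1-2e^{-n/6}$. Let $\Gamma=(\Gamma_{ij})_{i,j\in V}$ be any positive semidefinite block matrix with block sizes $q_i\in\{0,\dots,q\}$, with $\Gamma_{ii}\preceq I$, and with operator norm $\|\Gamma\|\le\zeta n$. Then*
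$$\sum_{ij\in E}\|\Gamma_{ij}\|_F^2\le5\sum_iq_i+\varepsilon n.$$

### 3.3. Solving the MRF

**Definition 2.** A *$(q,\kappa)$-labeling problem* gives each vertex at most $q$ labels. Each edge $ij\in E_0$ has a relation $\mathcal R_{ij}$ in which every label of either endpoint is related to at most $\kappa$ labels of the other. For a partial labeling $y$, let $|y|$ be the number of labeled vertices. Let $\operatorname{sat}(y)$ be the number of edges whose endpoints have related labels.

**Proposition 3.** *Fix $q,\kappa\ge1$ and $\varepsilon\in(0,1]$, and let $\tau=\sqrt{10\kappa d}$. There is a deterministic algorithm, running in time $O_{q,\kappa,\varepsilon,d,\Lambda}(n^{O(1)})$, for which the following holds with probability at least $1-2e^{-n/6}$ over $G$. Given any $(q,\kappa)$-labeling problem and a penalty $w\in\{0,\tau\}$, it returns $y$ with*
$$\operatorname{sat}(y)-w|y|\ge\operatorname{sat}(x)-(w+\tau)|x|-\varepsilon n\quad\text{for all partial labelings }x.$$

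Two features matter below. The loss $\tau$ does not depend on $q$, so we may enlarge the candidate sets. It is also charged only to labeled vertices, so small pieces of a solution are not overlooked.

### 3.4. Step I: Candidate Pose Generation

From now on $\kappa=49^{12}k$, $\tau=\sqrt{10\kappa d}$ and $\varepsilon=\rho$. Each object holds a set of *seeds*, initially $\mathcal Y_i=\{I\}$. For $u=\lceil\log_2(2/\delta)\rceil,\dots,2,1$, we run the following round with
$$\sigma=2^u\delta,\qquad r=80\ell^2\sigma.$$

1. **Diffusion.** Propagate every seed along every walk of at most $\ell$ edges of $G_0$, using every measurement on each edge. Crossing $ij$ from $i$ to $j$, where $i<j$, multiplies on the right by $M\in L_{ij}$. Crossing it backwards multiplies by $M^{-1}$. Let $\mathcal D_i$ be the set of poses that arrive at $i$.

2. **Refinement.** Let $\mathcal N\subset SE(3)$ be a finite set that approximates, to within $\sigma/12$, every pose within $4^\ell r$ of $I$. Let $\mathcal T_i$ be a maximal subset of $\mathcal D_i\mathcal N$ with pairwise distances above $\sigma/12$. Take $\mathcal T_i$ as the labels of $i$. Relate $a\in\mathcal T_i$ to $b\in\mathcal T_j$ if $\operatorname{dist}(aM,b)\le\sigma$ for some $M\in L_{ij}$. If $u=1$, stop.

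3. **Clustering.** Empty the seed sets, and repeat the following on a temporary copy of the lists.
   - Run Proposition 3 with $w=\tau$, using the relations defined by the remaining measurements.
   - Unlabel, one at a time, vertices that have fewer than $\tau$ satisfied edges. If nothing remains, end the round.
   - Add each remaining label $y_i$ to $\mathcal Y_i$, and delete all measurements that $y$ explains at tolerance $\sigma$.

**Size bounds.** Each time an object gains a seed, at least $\tau$ of its at most $2kd$ measurements are deleted. Hence
$$\text{each object is labeled in at most }2kd/\tau\text{ repetitions.}\tag{2}$$
Each nonempty $y$ satisfies at least $2|y|$ edges, so $|y|\ge\rho n$ by Proposition 1. The number of repetitions is therefore bounded.

We obtain $\mathcal N$ by projecting a grid in $\mathbb R^{12}$ onto SE(3). Its size is bounded in terms of $\ell$, because $r/\sigma$ is fixed. Thus in every round
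$$|\mathcal T_i|\le(\ell+1)(2kd)^{\ell+1}|\mathcal N|\le K(k,d,\Lambda).$$

For fixed $M$, the labels related to a given label lie in a ball of radius $2\sigma$, by (1). A volume comparison in a 12-dimensional normed space shows that there are at most $49^{12}$ of them. So every problem given to the solver is a $(K,\kappa)$-labeling problem. We assume henceforth that the events of Propositions 1 and 3 hold, with $q=K$.

**Analysis.** We split the inliers of a solution into well-connected parts.

**Definition 3.** A subgraph of $G_0$ is *cohesive* if every partition of its vertices into two sets, each of size at least $\eta n$, is crossed by at least $\eta\rho n$ of its edges.

**Lemma 1.** *(i) The vertices of any subgraph $H$ of $G_0$ can be partitioned into parts that induce cohesive subgraphs of $H$, with at most $\rho n$ edges of $H$ between parts.*

*(ii) In a cohesive graph, if $|S|\ge\eta n$, then fewer than $\eta n$ vertices are at graph distance more than $\ell$ from $S$.*

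The next lemma converts agreement on edges into agreement in a common frame.

**Lemma 2.** *Let $H$ be a subgraph of $G_0$ with vertex set $U\ne\emptyset$ and at least $3|U|$ edges. Let $X,Y$ be assignments on $U$. Suppose that on each edge $ij$ of $H$, with $i<j$,*
$$\operatorname{dist}(X_i^{-1}X_j,Y_i^{-1}Y_j)\le\beta,\qquad\|t_i^X-t_j^X\|\le2.$$
*Then there is a rigid motion $\Theta$ such that $\operatorname{dist}(\Theta X_i,Y_i)\le20\ell^2\beta$ for at least $\eta n$ vertices $i\in U$.*

Fix an assignment $X$. Its *inlier edges* are the edges of $G_0$ that it explains at tolerance $\delta$. On each of them fix one explained measurement. Apply Lemma 1(i) to the graph of inlier edges, and call a part $P$ a *piece* if it spans at least $4\tau|P|$ inlier edges. By Proposition 1, every piece has $|P|\ge\rho n$.

**Proposition 4.** *For every $X$, every piece $P$ and every round, there is a rigid motion $\Theta$ such that $\mathcal T_i$ contains a pose $a_i$ within $\sigma/6$ of $\Theta X_i$ for all but $\eta n$ objects $i\in P$. The labeling $a$ satisfies every inlier edge between these objects, through its fixed measurement.*

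The piece $P$ is the same in all rounds. This is why the loss is paid once and not at every scale.

### 3.5. Step II: Optimal Pose Selection

We run Proposition 3 with $w=0$ on the labeling problem of the last round, where $\sigma=2\delta$. The resulting labels define $\widehat X$. Unlabeled objects receive the identity.

*Proof of Theorem 1.* Fix $X$. Let $P_1,\dots,P_h$ be its pieces with the exceptional objects of Proposition 4 removed. Then $h\le1/\rho$, and the candidates have accuracy $\delta/3$. An edge explained by $X$ can fail to lie inside some $P_s$ in four ways:

- It is not in $G_0$. There are at most $n$ such edges.
- It joins two parts. There are at most $\rho n$.
- It lies in a part that is not a piece. There are at most $4\tau n$.
- It touches an exceptional object. There are at most $2d\eta n/\rho\le n$.

The total is at most $(4\tau+3)n$, which proves (a). The pieces are disjoint, so their labelings combine into one labeling $a$ with $\operatorname{sat}(a)\ge\Phi_\delta(X)-(4\tau+3)n$. Proposition 3 now gives
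$$\Phi_{2\delta}(\widehat X)\ge\Phi_\delta(X)-(5\tau+4)n,$$
which proves (b). There are $O(\log(2/\delta))$ rounds, each with boundedly many calls to the solver. ∎

## 4. Evaluation

Section 4.1 specializes Theorem 1 to randomly placed inliers. Section 4.2 compares its rate with the case where the outliers are random too.

### 4.1. Results with Random Inliers and Adversarial Outliers

**Corollary 1.** *Fix $k$, $d$ and $p>0$, and let $G=G(n,d/n)$. Fix ground-truth poses $X$, and mark each edge independently with probability $p$. An adversary who sees everything chooses the lists, subject only to $X$ explaining every marked edge at tolerance $\delta$. With probability $1-o(1)$, there is a single rigid motion $\Theta$ such that $\mathcal T_i$ contains a pose within $\delta$ of $\Theta X_i$ for all but a fraction $O(\sqrt{k/d}\,/p)$ of the objects. The implied constant is absolute.*

### 4.2. Results with Random Outliers

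Consider two distributions, both with $G=G(n,d/n)$ and zero translations. Under $\mathbb Q$, each edge has $k$ independent uniform rotations. Under $\mathbb P$, we also draw independent uniform rotations $X_i$. Then, independently on each edge and with probability $p$, we replace a randomly chosen measurement by a rotation that is uniform in the $\delta$-ball around $X_i^{-1}X_j$.

A statistic has *degree at most $D$* if, for each $G$, it is a sum of square-integrable functions that each depend on the lists of at most $D$ edges. Its dependence on $G$ is unrestricted.

**Proposition 5.** *Fix $k,d,p,\delta$.*

*(i) If $p^2d<k$, then every statistic $f$ of degree at most $n^{1/7}$ satisfies $|\mathbb E_{\mathbb P}f|\le O(1)\,(\mathbb E_{\mathbb Q}f^2)^{1/2}$, with a constant independent of $n$.*

*(ii) If $\delta$ is small enough in terms of $k$ and $d$, then $\max_X\Phi_{2\delta}(X)\le2n$ with $\mathbb Q$-probability $1-o(1)$.*

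Now let $k\le d$, $kd\ge100$ and $p=0.99\sqrt{k/d}$. Under $\mathbb P$, the ground truth explains at least $(0.495\sqrt{kd}-o(1))n$ edges with high probability. An algorithm that achieved Theorem 1(b) with $C=1/4$ would explain more than $2n$ edges. By (ii), it would distinguish $\mathbb P$ from $\mathbb Q$ for small $\delta$. By (i), no low-degree statistic separates these distributions. This is evidence that the order $\sqrt{kd}\,n$ is optimal for efficient algorithms, although it is not an unconditional lower bound.

## 5. Limitations

The algorithm is not practical. The crude packing bound makes $C$ of order $10^{11}$, whereas the corresponding constant for finite labeling problems is $\sqrt{10}$. Both $K$ and the constant in the running time grow rapidly with $k$, $d$ and $\Lambda$, so the theorem concerns fixed parameters and large $n$. Definition 1 excludes geometric graphs whose neighborhoods hold a vanishing fraction of the objects. We also do not determine the exact constant in the threshold.

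## 6. Conclusion

On sparse random observation graphs, candidate generation followed by MRF inference can withstand arbitrary wrong relative poses once the inlier rate exceeds a constant times $\sqrt{k/d}$. A bounded number of candidates per object suffices at every noise level. Up to an absolute constant, this is the rate at which low-degree methods already fail for uniformly random outliers.

## Appendix A. Proofs for Section 3.2

**Proof of Proposition 1.** The number of deleted edges is at most $\Delta=\sum_i(\deg i-2d)_+$. Each degree has mean and variance at most $d$. Since $(z-d)_+\le z^2/(4d)$, we get $\mathbb E\Delta\le n/4$. Changing one pair changes $\Delta$ by at most 2, so the Efron–Stein inequality gives $\operatorname{Var}\Delta\le2dn$. By Chebyshev's inequality, $\Pr(\Delta>n)\le4d/n$.

The probability that some set of size $s$ spans at least $2s$ edges is at most
$$\Big(\frac{en}s\Big)^s\Big(\frac{e\Lambda ds}{4n}\Big)^{2s}\le\Big(\frac{1.26\,\Lambda^2d^2s}n\Big)^s.$$
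For $s<\rho n$ the base is below $1/2$, and the sum over these $s$ is $O(\Lambda^2d^2/n)$. ∎

**Proof of Proposition 2.** Let $N$ be an integer to be chosen later.

*A union bound.* A *signature* gives each vertex a dimension $q_i\le q$ and $N$ vectors $\xi_i^1,\dots,\xi_i^N\in\{\pm1\}^{q_i}$. Let $\widehat P_{ij}$ be the empirical law of the $N$ pairs $(\xi_i^s,\xi_j^s)$. Let $U_{ij}$ be the uniform law on $\{\pm1\}^{q_i+q_j}$. Put
$$g_{ij}=N\,\mathrm{KL}(\widehat P_{ij}\|U_{ij})-4^q\log(N+1).$$
For a fixed signature, independence of the edges gives
$$\mathbb E_G\exp\Big(\sum_{ij\in E}g_{ij}\Big)\le\exp\Big(\sum_{i<j}\pi_{ij}e^{g_{ij}}\Big).$$
There are $(q+1)^n$ choices of dimensions, and $2^{N\sum q_i}$ signatures for each choice. By Markov's inequality and a union bound, with probability at least $1-e^{-n}$ every signature satisfies
$$\sum_{ij\in E}g_{ij}\le\sum_{i<j}\pi_{ij}e^{g_{ij}}+N\log2\sum_iq_i+n\log(q+1)+n.\tag{3}$$
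A Chernoff bound gives $|E|\le dn$ with probability at least $1-e^{-n/6}$. Fix a graph with both properties.

Given $\Gamma$, replace its diagonal blocks by identities. The matrix stays positive semidefinite, so $\|\Gamma_{ij}\|\le1$. Draw $N$ independent centered Gaussian vectors with this covariance, and let the signature consist of their signs. We take expectations in (3). Write $P_{ij}$ for the law of $(\xi,\xi')=(\xi_i^1,\xi_j^1)$, and write $B=\Gamma_{ij}$.

*The left side.* Let $f=\frac12\xi^{\mathsf T}B\xi'$. The arcsine formula for Gaussian signs gives
$$\mathbb E_{P_{ij}}f=\frac1\pi\sum_{a,b}B_{ab}\arcsin B_{ab}\ge\frac1\pi\|B\|_F^2.$$
Since $\cosh x\le e^{x^2/2}$, replacing independent uniform signs by independent standard Gaussians can only increase $\mathbb Ee^f$. Hence
$$\mathbb E_{U_{ij}}e^f\le\det(I-B^{\mathsf T}B/4)^{-1/2}\le e^{\|B\|_F^2/6}.$$
Convexity of relative entropy and its variational formula now give
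$$\mathbb E\,\mathrm{KL}(\widehat P_{ij}\|U_{ij})\ge\mathrm{KL}(P_{ij}\|U_{ij})\ge\Big(\frac1\pi-\frac16\Big)\|B\|_F^2\ge0.15\|B\|_F^2.$$

*The right side.* Under $U_{ij}^{\otimes N}$, an empirical law $\widehat P$ has probability at most $e^{-N\,\mathrm{KL}(\widehat P\|U_{ij})}$. There are at most $(N+1)^{4^q}$ empirical laws. So $e^{g_{ij}}$ has mean at most 1 under $U_{ij}^{\otimes N}$. In all cases $e^{g_{ij}}\le4^{qN}$.

If $\|B\|_F\le1/2$, the relative entropy of the Gaussian pair from an independent pair is $-\frac12\log\det(I-B^{\mathsf T}B)\le\|B\|_F^2$. By Pinsker's inequality, $P_{ij}$ is within total variation $2\|B\|_F$ of $U_{ij}$. This bound is trivial if $\|B\|_F>1/2$. Therefore
$$\mathbb Ee^{g_{ij}}\le1+2N4^{qN}\|\Gamma_{ij}\|_F.$$
The original matrix has $\|\Gamma\|_F^2\le\|\Gamma\|\operatorname{tr}\Gamma\le q\zeta n^2$. By Cauchy–Schwarz, $\sum_{i<j}\|\Gamma_{ij}\|_F\le n^2\sqrt{q\zeta}/2$. Thus
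$$\sum_{i<j}\pi_{ij}\,\mathbb Ee^{g_{ij}}\le\frac{dn}2+N4^{qN}\Lambda dn\sqrt{q\zeta}\le dn,$$
provided that $\zeta$ is small enough in terms of $N,q,\Lambda$.

Substituting both estimates into (3), we obtain
$$0.15N\sum_{ij\in E}\|\Gamma_{ij}\|_F^2\le N\log2\sum_iq_i+n\big(d+1+\log(q+1)+d\,4^q\log(N+1)\big).$$
Choose $N$ so that the last term is at most $0.15N\varepsilon n$, and then choose $\zeta$. Since $(\log2)/0.15<5$, the proposition follows. ∎

## Appendix B. Proof of Proposition 3

**Relaxation.** Index vectors by pairs $(i,a)$, where $a$ is a label of $i$. Let $\mathcal K$ be the compact convex set of pairs $W=(m,Z)$ with
$$Z\succeq mm^{\mathsf T},\qquad Z_{ii}=\operatorname{diag}(m_i),\qquad\sum_am_{ia}\le1\quad(i\in V).$$
A partial labeling $x$ with indicator vector $\mathbf 1_x$ gives the point $W_x=(\mathbf 1_x,\mathbf 1_x\mathbf 1_x^{\mathsf T})$. Write $\sum_{\mathcal R}$ for the sum over $ij\in E_0$ and $(a,b)\in\mathcal R_{ij}$. Put
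$$\mu=\sum_{i,a}m_{ia},\qquad\Psi=Z-mm^{\mathsf T},\qquad\operatorname{val}(W)=\sum_{\mathcal R}Z_{ia,jb}-(w+\tau)\mu.$$
Then $\operatorname{val}(W_x)=\operatorname{sat}(x)-(w+\tau)|x|$. Since $Z_{ia,jb}\le(m_{ia}+m_{jb})/2$, we have $\operatorname{val}(W)\le\kappa dn$ on $\mathcal K$.

**Rounding.** Give each vertex $i$ the label $a$ with probability $m_{ia}$, independently, and leave it unlabeled otherwise. The expectation of $\operatorname{sat}(y)-w|y|$ is
$$\operatorname{val}(W)+\tau\mu-\sum_{\mathcal R}\Psi_{ia,jb}.$$
The method of conditional expectations finds a labeling that does at least this well. We claim that there is a constant $\theta\in(0,1]$ such that
$$\|\Psi\|\le\theta n\quad\Longrightarrow\quad\sum_{\mathcal R}\Psi_{ia,jb}\le\tau\mu+\varepsilon n/2.\tag{4}$$

Let $\lambda_0=(\varepsilon/(4dq\kappa))^2$, and call a label *heavy* if $m_{ia}\ge\lambda_0$. We have $\Psi\succeq0$ and $\Psi_{ii}\preceq\operatorname{diag}(m_i)$, so $|\Psi_{ia,jb}|\le\sqrt{m_{ia}m_{jb}}$. There are at most $dq\kappa n$ terms in (4). Those involving a label that is not heavy contribute at most $\varepsilon n/4$.

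For heavy labels put $\gamma_{ia,jb}=\Psi_{ia,jb}/\sqrt{m_{ia}m_{jb}}$. Let $\varepsilon'=\varepsilon^2/(32\kappa d)$. Assume the event of Proposition 2 for $(q,\varepsilon')$, with $\zeta\le1$, and set $\theta=\zeta\lambda_0$. For $\lambda\in(0,1]$, restrict $\gamma$ to the heavy labels with $m_{ia}\ge\lambda$. This matrix is positive semidefinite, its diagonal blocks are at most $I$, and its norm is at most $\zeta n$. Applying Proposition 2 and integrating over $\lambda$ gives
$$\sum_{ij\in E_0}\ \sum_{a,b\text{ heavy}}\min(m_{ia},m_{jb})\,\gamma_{ia,jb}^2\le5\mu+\varepsilon'n.$$
The degree bounds on $G_0$ and on the relations give
$$\sum_{\mathcal R}\max(m_{ia},m_{jb})\le\sum_{\mathcal R}(m_{ia}+m_{jb})\le2\kappa d\mu.$$
By Cauchy–Schwarz and $\mu\le n$, the heavy terms contribute at most
$$\sqrt{2\kappa d\mu\,(5\mu+\varepsilon'n)}\le\tau\mu+\varepsilon n/4.$$
This proves (4).

**Removing global correlation.** It remains to find a point of high value with $\|\Psi\|\le\theta n$. Use the Euclidean norm
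$$|W|^2=\|m\|^2/n+\|Z\|_F^2/n^2,$$
which satisfies $|W|^2\le2$ on $\mathcal K$. Put $\nu=\varepsilon/8$ and $\omega=\nu(\theta/24)^2/4$.

We build a tree of depth $J=\lceil(\kappa d+1)/\omega\rceil$ whose nodes are concave functions on $\mathcal K$. The root is $F_0(W)=\operatorname{val}(W)/n-\nu|W|^2$. At a node $F$, compute a point $W_F$ with $F(W_F)\ge\max F-\omega$, and round it. This takes polynomial time by the ellipsoid method.

Next compute a unit vector $f$ with $f^{\mathsf T}\Psi f\ge\|\Psi\|/2$ at $W_F$. Choose at most $2+2/\sqrt\theta$ numbers $c\in[-\sqrt n,\sqrt n]$ that approximate every point of this interval to within $\sqrt{\theta n}/2$. For each $c$, create the child $F-(Q_c-\theta/4)_+$, where
$$Q_c(W)=\frac{f^{\mathsf T}Zf-2c\,f^{\mathsf T}m+c^2}n=\frac{f^{\mathsf T}\Psi f+(f^{\mathsf T}m-c)^2}n.$$
The function $Q_c$ is affine and 3-Lipschitz for $|\cdot|$. The tree has bounded size. The algorithm returns the best rounded labeling.

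Let $x$ maximize $\operatorname{val}(W_x)$. This value is nonnegative, since $x$ may be empty. Follow the branch that always chooses $c$ nearest to $f^{\mathsf T}\mathbf 1_x$. Then $Q_c(W_x)\le\theta/4$, so every node on the branch satisfies
$$F(W_x)=F_0(W_x)\ge-2\nu.$$

Suppose that $\|\Psi\|>\theta n$ at $W_F$, so that $Q_c(W_F)>\theta/2$. Consider any $W\in\mathcal K$. If $|W-W_F|\le\theta/24$, the new penalty at $W$ is at least $\theta/8\ge\omega$. Otherwise, strong concavity at the midpoint of $W$ and $W_F$ gives
$$F(W)\le\max F+\omega-\tfrac\nu2|W-W_F|^2\le\max F-\omega.$$
So the maximum of the child is at most $\max F-\omega$. Along the branch the maximum stays in $[-2\nu,\kappa d]$, so this cannot happen $J$ times.

Some node on the branch therefore has $\|\Psi\|\le\theta n$. At that node,
$$\operatorname{val}(W_F)\ge nF(W_F)\ge nF(W_x)-\omega n\ge\operatorname{val}(W_x)-\varepsilon n/2.$$
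Together with (4), this proves the proposition. ∎

## Appendix C. Proofs for Section 3.4

**Proof of Lemma 1.** For (i), repeatedly split any part that violates Definition 3. Each split creates two parts of size at least $\eta n$, so there are at most $1/\eta$ splits. Each cuts fewer than $\eta\rho n$ edges.

For (ii), suppose that at least $\eta n$ vertices are at distance more than $\ell$ from $S$. Then the neighborhood of $S$ gains at least $\eta\rho n/(2d)$ vertices in each of $\ell$ steps. It would have more than $n$ vertices, which is impossible. ∎

**Proof of Lemma 2.** Proposition 1 gives $|U|\ge\rho n$. After applying Lemma 1(i), at least $2|U|$ edges remain inside parts. So some part $P$ spans at least $2|P|$ edges, and $|P|\ge\rho n$. We work in the cohesive graph $H[P]$.

We use the following consequence of Lemma 1(ii).

(∗) *Let a real function on a subset of $P$ differ by at most $b$ between any two of its vertices at graph distance at most $\ell$. After discarding at most $2\eta n$ vertices, it varies by at most $b$.*

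To see this, discard the $\lceil\eta n\rceil-1$ lowest and the $\lceil\eta n\rceil-1$ highest values. If anything remains, the sets of the $\lceil\eta n\rceil$ lowest and the $\lceil\eta n\rceil$ highest vertices are within distance $\ell$ of each other. This gives the bound.

Let $O_i=R_i^Y(R_i^X)^{\mathsf T}$. On each edge $ij$ with $i<j$, the hypothesis gives
$$\|O_i-O_j\|_F\le\beta,\qquad\|(t_j^Y-t_i^Y)-O_i(t_j^X-t_i^X)\|\le\beta.$$
Apply (∗) to the nine entries of $O_i$. We obtain a set $U_1$ with $|U_1|\ge(\rho-18\eta)n$ and a rotation $O$, one of the $O_i$, with $\|O_i-O\|_F\le3\ell\beta$ on $U_1$.

Along any path of length at most $\ell$ that starts in $U_1$, we have $\|O_i-O\|_F\le4\ell\beta$. So $v_i=t_i^Y-Ot_i^X$ changes by at most $\beta+8\ell\beta\le9\ell\beta$ across each edge of such a path. Apply (∗) to the three coordinates of $v_i$ on $U_1$, with $b=9\ell^2\beta$. At least $(\rho-24\eta)n\ge\eta n$ vertices remain, and on them $v_i$ is within $16\ell^2\beta$ of a single vector $v$. For $\Theta=(O,v)$, these vertices satisfy
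$$\operatorname{dist}(\Theta X_i,Y_i)\le3\ell\beta+16\ell^2\beta\le20\ell^2\beta.\qquad∎$$

**Proof of Proposition 4.** Say that the seeds *anchor* $P$ at accuracy $r$ if, for some $\Theta$, at least $\eta n$ objects $i\in P$ have a seed within $r$ of $\Theta X_i$. We show by induction that this holds at the start of every round, and we derive the proposition along the way. On inlier edges, $\|t_i^X-t_j^X\|\le1+\delta\le2$.

*Initialization.* Apply Lemma 2 to the inlier edges of $P$, with $Y_i=I$ and $\beta=5\ge2\sqrt2+2$. The initial seeds anchor $P$ at accuracy $100\ell^2$. This is at most $r$, because $\sigma\ge2$ in the first round.

*Diffusion and refinement.* By Lemma 1(ii), all but $\eta n$ objects of $P$ are reached from an anchored object by at most $\ell$ inlier edges. Follow the fixed measurements along such a walk. By (1), each step turns an error $e$ into at most $2e+2\delta$. Since $\delta\le r$, the set $\mathcal D_i$ contains a pose within $4^\ell r$ of $\Theta X_i$.

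By left invariance, $\mathcal D_i\mathcal N$ contains a pose within $\sigma/12$ of $\Theta X_i$. By maximality, $\mathcal T_i$ contains a pose $a_i$ within $\sigma/6$. For an inlier edge between such objects, with fixed measurement $M$,
$$\operatorname{dist}(a_iM,a_j)\le2\cdot\frac\sigma6+\delta+\frac\sigma6\le\sigma.$$
This is the assertion of the proposition for the current round.

*Clustering.* The exceptional objects touch at most $2d\eta n\le|P|$ edges. So $a$ explains the fixed measurements of at least $(4\tau-1)|P|$ inlier edges of $P$.

Unlabeling a vertex with fewer than $\tau$ satisfied edges increases $\operatorname{sat}(y)-\tau|y|$. Hence, in the repetition that ends the round, the solver's output had objective value at most zero. By Proposition 3, the number of edges that $a$ satisfies through the remaining measurements is at most
$$2\tau|P|+\rho n\le(2\tau+1)|P|.$$
Thus the fixed measurements of at least $(2\tau-2)|P|\ge\tau|P|$ inlier edges of $P$ have been deleted.

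Let $y^s$ be the labeling kept in repetition $s$, and let $U_s$ be the set of objects of $P$ that it labels. Let $H_s$ consist of the inlier edges of $P$ whose fixed measurements it deleted. These edges lie inside $U_s$. By (2),
$$\sum_s|H_s|\ge\tau|P|,\qquad\sum_s|U_s|\le\frac{2kd}\tau|P|.$$
Since $\tau^2/(2kd)\ge3$, some $s$ has $U_s\neq\emptyset$ and $|H_s|\ge3|U_s|$.

On each edge of $H_s$, the assignments $X$ and $y^s$ explain the same measurement. Their relative poses therefore differ by at most $\delta+\sigma\le2\sigma$. By Lemma 2, the new seeds anchor $P$ at accuracy $40\ell^2\sigma=r/2$. This is the accuracy required in the next round. ∎

## Appendix D. Proofs for Section 4

**Proof of Corollary 1.** The marked edges form a copy of $G(n,pd/n)$. A binomial variable $Z$ satisfies $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$, so $\Pr(Z\le\mathbb EZ/2-n)\le e^{-n}$. By a union bound, with probability $1-o(1)$ every set $S$ is joined to its complement by at least $pd|S||S^c|/(2n)-n$ marked edges.

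Partition $V$ into the sets $P_s$ of Theorem 1(a) and singletons. At most $C\sqrt{kd}\,n$ marked edges join different classes. So every union $S$ of classes has
$$\min(|S|,|S^c|)\le b:=\frac{4(C\sqrt{kd}+1)n}{pd}.$$
If $b\ge n/3$, the claim is trivial. Otherwise no union of classes has size between $n/3$ and $2n/3$. Some class then has size above $2n/3$, and its complement has size at most $b$. ∎

**Proof of Proposition 5.** (i) Let $\varphi$ be the density, relative to Haar probability measure, of the uniform law on the $\delta$-ball around $I$ in SO(3). Let $A=\max\varphi$. Given $G$ and $X$, the likelihood ratio is $\prod_{ij\in E}(1+h_{ij}^X)$, where
$$h_{ij}^X=\frac pk\sum_{M\in L_{ij}}\big(\varphi(X_j^{-1}X_iM)-1\big).$$
Under $\mathbb Q$ these terms are independent and centered. Let $X'$ be an independent copy of $X$, and put $Z_i=X_i(X_i')^{-1}$. The $Z_i$ are independent and uniform. Since $\varphi$ is invariant under conjugation and inversion,
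$$\mathbb E_{\mathbb Q}\,h_{ij}^Xh_{ij}^{X'}=\frac{p^2}k\big(\psi(Z_i,Z_j)-1\big),\qquad\psi(z,z')=(\varphi*\varphi)(z^{-1}z').$$
Here $\psi$ is a symmetric Markov kernel bounded by $A$.

Put $c=p^2d/k<1$ and $D=n^{1/7}$. Average the likelihood ratio over $X$ and project it onto degree at most $D$. Its squared norm, averaged over $G$, is
$$\sum_{F:\,|F|\le D}\Big(\frac cn\Big)^{|F|}\,\mathbb E_Z\prod_{ij\in F}\big(\psi(Z_i,Z_j)-1\big),\tag{5}$$
where $F$ ranges over sets of pairs. By Cauchy–Schwarz, it suffices to bound (5).

A term vanishes if $F$ has a vertex of degree one. Integrating out the interior of a path of length $l$ whose interior vertices have degree two leaves the $l$-step kernel minus 1. This has absolute value at most $A$. Components that are cycles therefore contribute a factor of at most $\exp(A/(1-c))$ in total.

Suppose that the other components together have $j$ more edges than vertices, where $1\le j\le D$. They have $v\le2j$ vertices of degree at least three, joined by $v+j\le3j$ paths. There are at most $n^v$ choices of these vertices and at most $(2j)^{6j}$ choices of endpoints for the paths. Summing over the length and interior of one path gives at most
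$$\sum_{l\ge1}An^{l-1}(c/n)^l\le\frac A{(1-c)n}.$$
The total contribution of these components is thus at most
$$\sum_{1\le j\le D}2j\left(\frac{(2j)^6A^3}{(1-c)^3\,n}\right)^j=o(1),$$
because the base is $O(n^{-1/7})$. Hence (5) is bounded.

(ii) Discard the translations of $X$, and round its rotations to a $\delta$-net of size $O(\delta^{-3})$. Edges explained at tolerance $2\delta$ are then explained at tolerance $4\delta$. For a fixed rounded assignment, each pair is an explained edge independently with probability $O(dk\delta^3/n)$. The probability that some rounded assignment explains $2n$ edges is at most
$$O(\delta^{-3})^n\,O(dk\delta^3)^{2n}=O(d^2k^2\delta^3)^n.$$
This tends to zero when $\delta$ is small enough. ∎
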